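# A Short Convergence Proof for EDiT, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

EDiT is a Local SGD method that filters, reweights and clips the workers' updates before applying them. Cheng et al. (2025) state an explicit $O(\log T/\sqrt T)$ bound on its expected squared gradient norm. However, the bound is false as printed, and its proof treats noise-dependent coefficients as constants. We give a short proof of a corrected theorem, using one descent inequality per round and no auxiliary sequence. The key point is that reweighting and clipping change the plain average only at second order in the step size. For a nonnegative loss with Lipschitz gradient, we recover the published inequality with its exact constants, even without its last term, provided that no worker is filtered out and the constant $\epsilon$ in the clipping rule is below an explicit threshold. Counterexamples show that none of these four conditions can be deleted.

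## 1 Introduction

In Local SGD, workers take $\tau$ steps on their own and then combine their progress. EDiT (Cheng et al., 2025) adds a *pseudo gradient penalty* to the combination step. With SGD as both the inner and the outer optimizer, Theorem 1 of that paper asserts that, after $T$ rounds,

$$
\min_{t<T,\;p<\tau}\mathbb E\|\nabla\mathcal L(\theta_{t,p})\|^2
\le \frac{1}{2\sqrt\tau\,\eta(\sqrt T-1)}
\left(\frac{\mathcal L(\theta_{0,0})}{\nu}
+\frac{LnG_\infty^2\tau\phi\eta^2(1+\ln(\tau T))}{\epsilon}
+\frac{L\nu nG_\infty^2\phi^2\eta^2(1+\ln(\tau T))}{2\epsilon^2}\right).
\tag{1}
$$

The symbols are defined in Sections 3 and 4.

The published proof builds an auxiliary sequence, compares it with the local iterates, and telescopes over inner and outer steps. However, it moves the weights $w_{t,i}$ and the clip coefficient $\beta_t$ outside an expectation, although both depend on the noise. It also uses $\beta_t\ge1$, whereas the definition gives $\beta_t\le1$. These gaps cannot be closed under the printed assumptions, because (1) then fails. We therefore do not prove the literal statement. We refute it, and prove the same inequality under explicit conditions.

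This paper makes three contributions.

- **A shorter proof.** We follow only the synchronized iterates and treat each round as one gradient step with an error. A single estimate covers the three parts of the penalty, however they correlate with the noise.
- **The published bound.** Theorem 1 holds with the complete layer-wise penalty and arbitrary learning rates, and Corollary 1 derives (1) from it. If the premises used in the published proof are granted instead, part of our argument already gives (1), with no threshold on $\epsilon$ (Remark 1).
- **The need for each correction.** Proposition 1 gives a one-dimensional counterexample for each added condition. In particular, anomaly elimination can prevent convergence altogether.

## 2 Related Work

Viewing a cycle of small steps as one inexact gradient step is classical. Bertsekas & Tsitsiklis (2000) analyze incremental gradient methods in this way. Karimireddy et al. (2020), Reddi et al. (2021) and Yang et al. (2021) use one descent inequality per round for federated averaging with an outer learning rate. Our proof takes its outline from these works. Cheng et al. (2025) instead follow the auxiliary-sequence analysis of SlowMo (Wang et al., 2019). We know of no other proof of their theorem.

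Biased updates have also been studied. Ajalloeian & Stich (2020) treat SGD with a general bias, and Zhang et al. (2021) analyze federated averaging with clipping at each client. Reddi et al. (2018) show that suppressing occasional large gradients can make Adam fail, and our counterexample for anomaly elimination adapts that idea.

These results do not cover the penalty of EDiT. For example, the full-participation theorem of Yang et al. (2021) uses uniform weights and constant inner steps of size at most $1/(8L\tau)$. What we add is the penalty estimate (5), the corrected statement and the counterexamples.

## 3 Method

### 3.1 Overview

We recall EDiT in the form analyzed by Cheng et al. (2025). As in their proof, the synchronous warm-up is omitted and a pseudo gradient has the sign of a gradient. Sharding only affects storage, so a *worker* here means one of the $N$ model replicas.

In round $t$, worker $i$ starts from the common point $\theta_t\in\mathbb R^n$ and computes

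$$
\theta^{(i)}_{t,0}=\theta_t,\qquad
\theta^{(i)}_{t,p+1}=\theta^{(i)}_{t,p}-\eta_{t,p}\,g^{(i)}_{t,p},\qquad
\Delta^{(i)}_t=\sum_{p=0}^{\tau-1}\eta_{t,p}\,g^{(i)}_{t,p}.
$$

The penalty merges the pseudo gradients $\Delta_t^{(i)}$ into a vector $\widehat\Delta_t$, and the outer step is

$$
\theta_{t+1}=\theta_t-\nu\widehat\Delta_t .
$$

In (1), $\theta_{t,p}$ may denote one worker's iterate or the mean over workers. Our results hold for both readings, and $\theta_{t,0}=\theta_t$ in either case.

### 3.2 Pseudo Gradient Penalty

The coordinates are partitioned into modules, and the penalty acts on each module separately. In this subsection all vectors are restricted to one module.

**Anomaly elimination.** Each worker keeps statistics $\mu,\sigma\ge0$. After an initial period, it is *flagged* whenever $x=\|\Delta_t^{(i)}\|$ exceeds $\mu+\delta\sigma$, where $\delta>0$. A flagged worker leaves its statistics unchanged. Any other worker replaces them by

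$$
\mu'=\alpha x+(1-\alpha)\mu,\qquad
\sigma'^2=(1-\alpha)\sigma^2+\alpha(x-\mu')^2,
\tag{2}
$$

where $0<\alpha<1$. We write $\rho_t$ for the fraction of workers flagged in round $t$, maximized over modules.

**Weighted averaging.** Flagged workers get weight $w_{t,i}=0$. The others get

$$
w_{t,i}=\frac{\exp(-\|\Delta^{(i)}_t\|)}{\sum_{j\text{ unflagged}}\exp(-\|\Delta^{(j)}_t\|)}.
$$

Put $\bar\Delta_t=\sum_iw_{t,i}\Delta_t^{(i)}$. If every worker is flagged, this vector is zero, which is the rollback rule of EDiT.

**Gradient clip.** For constants $\phi,\epsilon>0$,

$$
\widehat\Delta_t=\beta_t\bar\Delta_t,\qquad
\beta_t=\min\Big\{\frac{\phi}{\|\bar\Delta_t\|+\epsilon},\,1\Big\}.
$$

## 4 Theoretical Analysis

### 4.1 Convergence

We use the abbreviations

$$
G=\sqrt n\,G_\infty,\qquad S_t=\sum_{p=0}^{\tau-1}\eta_{t,p},\qquad
\kappa=1+\frac1\phi,\qquad C=\frac{(1+\nu)L}{2}+2\kappa G .
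$$

**Theorem 1.** *Let $T\ge2$ and $\epsilon\le\phi$, and assume the following.*

1. *The loss $\mathcal L$ is bounded below by $\mathcal L^*$, and $\nabla\mathcal L$ is $L$-Lipschitz.*
2. *Every stochastic gradient satisfies $\|g^{(i)}_{t,p}\|_\infty\le G_\infty$.*
3. *Given all earlier steps, $g^{(i)}_{t,p}$ has mean $\nabla\mathcal L(\theta^{(i)}_{t,p})$.*
4. *The step sizes are $\eta_{t,p}=\eta/\sqrt{t\tau+p+1}$ and $\nu$, with $\eta,\nu>0$.*

*Then the synchronized iterates satisfy*

$$
\min_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2
\le\frac{1}{2\sqrt\tau\,\eta(\sqrt T-1)}
\left(\frac{\mathcal L(\theta_0)-\mathcal L^*}{\nu}
+CG^2\tau\eta^2(1+\ln(\tau T))
+2G^2\sum_{t<T}S_t\,\mathbb E\rho_t\right).
\tag{3}
$$

Appendix A.1 contains the proof. Since $S_t=O(1/\sqrt{t+1})$, the rate is $O(\log T/\sqrt T)$ whenever $\mathbb E\rho_t=O(1/\sqrt{t+1})$. Unlike (1), the bound does not blow up as $\epsilon\to0$.

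**Corollary 1.** *Suppose in addition that $\mathcal L\ge0$, that no worker is flagged, and that $\epsilon\le\phi\min\{1,L/C\}$. Then (1) holds, even with its last term deleted and its minimum restricted to $p=0$.*

*Proof.* In (3), take $\mathcal L^*=0$ and $\rho_t=0$, and use $C\le L\phi/\epsilon$. ∎

Cheng et al. specify $\epsilon$ only as a small positive constant. Our threshold for it does not depend on $T$, $\tau$, $\eta$ or $N$.

### 4.2 Ablation Study of the Assumptions

Corollary 1 has four conditions that the printed theorem lacks. Two are used in the published proof. That proof discards the final loss value, which needs $\mathcal L\ge0$. It also uses a Lipschitz gradient, although the statement defines smoothness only by the weaker inequality

$$
\mathcal L(u)\le\mathcal L(v)+\langle\nabla\mathcal L(v),u-v\rangle+\tfrac L2\|u-v\|^2 .
\tag{4}
$$

We remove the four conditions one at a time.

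**Proposition 1.** *Inequality (1) can fail if any one of the following changes is made to the hypotheses of Corollary 1.*

- *(a) The loss may be negative.*
- *(b) The threshold on $\epsilon$ is dropped. Failure then occurs for every fixed choice of $\phi$, $\epsilon$ and $\nu$.*
- *(c) Workers may be flagged. For every choice of hyperparameters, the left side of (1) can then stay bounded away from zero as $T\to\infty$.*
- *(d) The Lipschitz condition is replaced by (4).*

The examples are in Appendix A.2. Each has a loss that attains its minimum and noise that is independent across steps, so each satisfies all the printed assumptions of Cheng et al.

## 5 Conclusion

Apart from flagged workers, a round of EDiT is in expectation a gradient step of size $\nu S_t$ with an error of order $S_t^2$. This gives a short proof of the published bound under four conditions, none of which can be deleted. Reweighting and clipping preserve the convergence rate, while anomaly elimination need not. It remains open which natural noise assumptions make flags rare enough for (3) to tend to zero.

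## A Appendix

### A.1 Proof of Theorem 1

*Proof.* Let $\mathbb E_t$ denote expectation given the rounds before $t$. Assumptions 2 and 3 give

$$
\|\Delta_t^{(i)}\|_\infty\le G_\infty S_t,\qquad \|\Delta_t^{(i)}\|\le GS_t,\qquad \|\nabla\mathcal L(\theta_t)\|\le G .
$$

**Penalty.** Within a module, $\widehat\Delta_t=\sum_ia_i\Delta_t^{(i)}$, where $a_i=\beta_tw_{t,i}\ge0$ and $\sum_ia_i\le1$. Since $\epsilon\le\phi$, every unflagged worker has

$$
a_i\ge\frac{1}{1+GS_t/\phi}\cdot\frac{e^{-GS_t}}{N}\ge\frac{e^{-\kappa GS_t}}N\ge\frac{1-\kappa GS_t}{N}.
$$

As $\sum_i a_i\le 1$, it follows that $\sum_i|a_i-\frac1N|\le2\sum_i(\frac1N-a_i)_+\le2(\kappa GS_t+\rho_t)$. Bounding each coordinate in each module, we obtain, for every outcome of the noise,

$$
\|\widehat\Delta_t\|\le GS_t,\qquad
\Big\|\widehat\Delta_t-\frac1N\sum_i\Delta_t^{(i)}\Big\|\le2GS_t(\kappa GS_t+\rho_t).
\tag{5}
$$

**Descent.** We have $\|\theta^{(i)}_{t,p}-\theta_t\|\le G\sum_{k<p}\eta_{t,k}$. By assumptions 1 and 3,

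$$
\big\|\mathbb E_t\Delta_t^{(i)}-S_t\nabla\mathcal L(\theta_t)\big\|
\le LG\sum_{k<p<\tau}\eta_{t,k}\eta_{t,p}\le\tfrac12LGS_t^2 .
\tag{6}
$$

Assumption 1 implies (4), and hence

$$
\mathbb E_t\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\nu\langle\nabla\mathcal L(\theta_t),\mathbb E_t\widehat\Delta_t\rangle+\tfrac12L\nu^2G^2S_t^2 .
$$

By (5), (6) and Cauchy–Schwarz, the inner product is at least

$$
S_t\|\nabla\mathcal L(\theta_t)\|^2-\big(\tfrac L2+2\kappa G\big)G^2S_t^2-2G^2S_t\,\mathbb E_t\rho_t .
$$

Taking expectations and dividing by $\nu$ gives

$$
S_t\,\mathbb E\|\nabla\mathcal L(\theta_t)\|^2
\le\frac{\mathbb E\mathcal L(\theta_t)-\mathbb E\mathcal L(\theta_{t+1})}{\nu}+CG^2S_t^2+2G^2S_t\,\mathbb E\rho_t .
\tag{7}
$$

**Summation.** Sum (7) over $t<T$. The loss terms telescope, and (3) follows from

$$
\sum_{t<T}S_t=\sum_{k=1}^{\tau T}\frac\eta{\sqrt k}\ge2\eta(\sqrt{\tau T}-1)\ge2\sqrt\tau\,\eta(\sqrt T-1),
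\qquad
\sum_{t<T}S_t^2\le\tau\sum_{k=1}^{\tau T}\frac{\eta^2}k\le\tau\eta^2(1+\ln(\tau T)).\qquad∎
$$

**Remark 1 (under the premises of the published proof).** Besides $\mathcal L\ge0$ and a Lipschitz gradient, that proof uses nonrandom $w_{t,i}$ and $\beta_t$ with

$$
\sum_iw_{t,i}=1,\qquad 1\le\beta_t\le\phi/\epsilon,\qquad \nu\beta_t\le1 .
$$

The last condition enters when $1-\nu\beta_t$ is taken out of a norm. If these premises are granted, the penalty step above is unnecessary. Indeed, $\|\widehat\Delta_t\|\le\beta_tGS_t$, and (4) and (6) give

$$
\beta_tS_t\,\mathbb E\|\nabla\mathcal L(\theta_t)\|^2
\le\frac{\mathbb E\mathcal L(\theta_t)-\mathbb E\mathcal L(\theta_{t+1})}{\nu}+\frac{\beta_t(1+\nu\beta_t)}2LG^2S_t^2 .
$$

On the left $\beta_t\ge1$, and on the right $\beta_t(1+\nu\beta_t)/2\le\phi/\epsilon$. The same summation yields (1), again without its last term.

### A.2 Proof of Proposition 1

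*Proof.* All examples have $n=1$, and anomaly elimination is inactive except in (c). This is the case, for instance, when its initial period exceeds $T$. Let $H$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-\frac12$ otherwise.

**(a)** Subtract a large constant from the loss in any instance. The iterates do not change, and the right side of (1) becomes negative.

**(b)** Take $N=\tau=1$, exact gradients, $\mathcal L(x)=RH(x/R)$, $\theta_0=2R$ and $\eta=R$. Then $L=1/R$ and $G_\infty=1$, and the right side of (1) equals

$$
\frac1{2(\sqrt T-1)}\left(\frac3{2\nu}+\Big(\frac\phi\epsilon+\frac{\nu\phi^2}{2\epsilon^2}\Big)(1+\ln T)\right).
$$

This does not depend on $R$. Choose $T$ so that it is less than $1$, and then choose $R\ge\nu\phi T$. Each outer step has length at most $\nu\phi$, so $\theta_t\ge R$ for all $t<T$. The left side of (1) is therefore $1$.

**(c)** Take $\mathcal L=H$ and $\theta_0=1+2S_0$. Add an independent uniform sign $\pm1$ to each gradient, so that $L=1$ and $G_\infty=2$. In any round that starts at $\theta_0$, all local iterates stay in $[1,\infty)$. There the true gradient is $1$, and each stochastic gradient is $0$ or $2$.

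Call a worker *quiet* in a round if all its $\tau$ signs are $-1$. These events are independent and have probability $q=2^{-\tau}$. If round $t$ starts at $\theta_0$, a quiet worker has $\Delta_t^{(i)}=0$ and is not flagged. Any other worker has $\Delta_t^{(i)}\ge2\eta/\sqrt{\tau(t+1)}$.

For $x=0$, the update (2) gives

$$
\mu'^2+\sigma'^2=(1-\alpha)\big(\sigma^2+(1-\alpha^2)\mu^2\big)\le(1-\alpha)(\mu^2+\sigma^2).
$$

Hence a worker that has been quiet in $k$ such rounds, and flagged in all other rounds, has $\mu+\delta\sigma\le c(1-\alpha)^{k/2}$. The constant $c$ depends only on $\delta$ and the initial statistics.

Let $B$ be the event that, for all $t\ge W$, every worker is quiet in at least $qt/2$ of the first $t$ rounds. By the strong law of large numbers, we can choose $W$ beyond the initial period so that $\Pr(B)>0$ and

$$
c(1-\alpha)^{qt/4}<\frac{2\eta}{\sqrt{\tau(t+1)}}\qquad\text{for all }t\ge W .
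$$

Let $Q$ be the event that all workers are quiet in the first $W$ rounds. Making those rounds quiet can only increase the counts in $B$. By independence, $\Pr(B\cap Q)\ge\Pr(B)\Pr(Q)>0$.

On $B\cap Q$, induction on $t$ shows that every worker is quiet or flagged in every round, so that $\widehat\Delta_t=0$ and $\theta_{t+1}=\theta_0$. Thus the left side of (1) is at least $\Pr(B\cap Q)$ for every $T$, while the right side tends to zero.

**(d)** Take $N=\tau=2$, $\eta=\frac16$ and $d=\eta/(4\sqrt{2T})$, so that $\eta_{t,p}\ge4d$ for $t<T$. Let $\mathcal L'$ vanish outside $[-3,5]$ and interpolate linearly between the points

$$
(-3,0),\quad(-1,2),\quad(-d,2),\quad(d,-4),\quad(1,-4),\quad(5,0).
$$

Normalize so that $\min\mathcal L=0$, which gives $\mathcal L\le32$. Every slope of $\mathcal L'$ is at most $1$, so (4) holds with $L=1$.

At $p=0$, a fresh fair coin assigns noise $+2$ to one worker and $-2$ to the other. At $p=1$ there is no noise. The printed assumptions allow this, since they require independence only across steps. We may take $G_\infty=6$.

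Let $I\subset[-d,d]$ be the subinterval on which $\frac12\le\mathcal L'\le1$. Suppose that $\theta_t\in I$, and put $v=\mathcal L'(\theta_t)$. After one step, the worker with noise $+2$ lies in $[-1,-d]$, the other lies in $[d,1]$, and their mean lies in $[-1,-d]$. The two pseudo gradients are therefore

$$
\Delta^+=\eta_{t,0}(v+2)+2\eta_{t,1}\in(0,1),\qquad
\Delta^-=\eta_{t,0}(v-2)-4\eta_{t,1}\in(-1,0).
$$

It follows that $\theta_{t+1}=\Phi_t(\theta_t)$ for a continuous map $\Phi_t$ on $I$ that does not depend on the coin.

Since $se^{-s}$ is increasing on $[0,1]$, the sign of $\widehat\Delta_t$ is that of $\Delta^++\Delta^-=2(\eta_{t,0}v-\eta_{t,1})$. As $\frac12<\eta_{t,1}/\eta_{t,0}<1$, this is positive at the left endpoint of $I$, where $v=1$, and negative at the right endpoint, where $v=\frac12$. So $\Phi_t$ moves both endpoints outward, and $\Phi_t(I)\supseteq I$ by the intermediate value theorem.

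Choosing preimages backward from time $T-1$, we find $\theta_0$ with $\theta_t\in I$ for all $t<T$. The left side of (1) is then at least $\frac14$. The values of $L$, $G_\infty$ and $\eta$, and the bound on $\mathcal L(\theta_0)$, do not depend on $T$. Hence the right side is less than $\frac14$ for large $T$. ∎
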